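# Critical exponents and a finite size jump in Bayesian clustering of Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the statistical mechanics of Bayesian clustering near the inverse temperature $\beta=1$, where the Gibbs measure is the posterior. The model has a fixed number $K$ of Gaussian clusters with unknown means and covariances, and a compactly supported parameter prior. The data come from a Gaussian mixture that the model can reproduce, with up to $k\ge2$ clusters sharing one population. We prove that $\beta=1$ is then a critical point of the replica symmetric free energy, whose singular part is of order $(\beta-1)^{2k/(2k-1)}$ in every fixed dimension. This fixes the order by which the replica theory improves on mean-field theory just above this point. For $N$ one-dimensional data points from a single Gaussian, we also solve the critical window $\beta-1=\tau(\log N/N)^{1-1/(2K)}$. When $K\ge3$ the transition, which is continuous for $N=\infty$, is discontinuous in this window. Above an explicit threshold $\tau_c>0$ the spread of the cluster centres takes its replica symmetric value, and below it the spread is smaller by a power of $N$.

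## 1. Introduction

A Bayesian posterior can be read as a Gibbs measure whose energy is the negative log-likelihood [1, 2]. An inverse temperature $\beta$ then interpolates between the prior at $\beta=0$, the posterior at $\beta=1$ and likelihood maximisation at $\beta=\infty$. Phase transitions along this path mark qualitative changes in what is inferred.

Mozeika and Coolen developed this picture for model-based clustering, where the states are the partitions of $N$ data points into $K$ clusters. They gave a mean-field (MF) theory [3], and then a replica symmetric (RS) theory for arbitrary $\beta$ [4]. They showed that the RS energy reduces to the MF expression at high temperature, and is bounded by it at zero temperature. In their simulations the difference is visible when $K$ exceeds the number $L$ of populations in the data. This leaves open at which temperature the improvement sets in, how large it is there, and how large $N$ must be for the RS theory to describe it.

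Transitions in tempered clustering have mostly been studied for clusters of a fixed shape, which split when the temperature falls below a variance of the data [5, 6], or in the limit of high dimension [7]. Values $\beta>1$ have been used to accelerate the Expectation-Maximisation algorithm [8]. With free covariances the problem is more degenerate, because a spread of the centres can be compensated by shrinking the clusters.

In statistics this degeneracy is known through its effect on estimation. Two equally weighted Gaussians with a common unknown variance, fitted to one Gaussian on the line, give errors of order $N^{-1/8}$ [9]. For more components the rates depend on how many moments of a Gaussian a nontrivial mixture can match [10]. The answer is $2K-1$ if the weights may be chosen freely [11], but only $O(\log K)$ if the weights are equal and the variance is common [12]. In the clustering model the weights are prescribed by the prior on partitions, so neither answer applies. For prescribed weights, the complex solutions of the generic moment equations were studied in [13]. At $\beta=1$, degeneracy also changes the coefficient of $\log N$ in the free energy [14]. This coefficient is known for univariate mixtures with free weights and known variance [15].

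In this paper we determine the critical behaviour of the model of [4], for Gaussian clusters with a compactly supported parameter prior. We assume that the model can reproduce the data distribution, with up to $k\ge2$ clusters sharing a population. The RS energy then equals the optimal MF value at $\beta=1$, and falls below it by an amount of order $(\beta-1)^{1/(2k-1)}$ (Theorem 1). For a single population we obtain the amplitude, and show that the clusters split along one direction (Theorem 2). For a single population on the line and $K\ge3$, we locate a sharp threshold in the critical window, below which the RS prediction for the spread of the cluster centres is wrong by a power of $N$ (Theorem 3). No replica assumption is used in the proofs.

## 2. Model of the data and Gibbs measure

Let $P(x|\theta)$ be the Gaussian density on $\mathbb R^d$ with mean and covariance $\theta=(m,\Sigma)$. The data $x_1,\dots,x_N$ are drawn independently from
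$$
q=\sum_{\nu=1}^L\gamma_\nu q_\nu,\qquad q_\nu=P(\cdot|\theta^*_\nu),
$$
with positive weights $\gamma_\nu$ and distinct $\theta^*_\nu$. The parameter prior $\pi(\theta)$ is a density supported on a compact convex set $\Theta$ of nondegenerate parameters. It is continuous and positive on $\Theta$, and all $\theta^*_\nu$ lie in the interior of $\Theta$.

A partition $\mathbf C$ gives each point a label $\mu_i\in[K]$. Under the prior $P(\mathbf C|K)$ the labels are independent with probabilities $w_\mu>0$, conditioned on no cluster being empty. The uniform prior of [4] corresponds to $w_\mu=1/K$. Put
$$
\ell_\mu(\theta)=\sum_{i:\,\mu_i=\mu}\log P(x_i|\theta),\qquad
Y_\mu(\beta)=\int d\theta\,\pi(\theta)\,e^{\beta\ell_\mu(\theta)} .
$$
The energy density and the partition function are
$$
\hat F_N(\mathbf C)=-\frac1N\sum_{\mu=1}^K\log Y_\mu(1),\qquad
Z_N(\beta)=\sum_{\mathbf C}P(\mathbf C|K)\,e^{-\beta N\hat F_N(\mathbf C)} . \tag{1}
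$$
We extend the Gibbs measure to the cluster parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$. Given $\mathbf C$, these are drawn independently with densities $\pi e^{\beta\ell_\mu}/Y_\mu(\beta)$. At $\beta=1$ this is the ordinary joint posterior.

Call a division of $[K]$ into groups $S_1,\dots,S_L$ *admissible* if $\sum_{\mu\in S_\nu}w_\mu=\gamma_\nu$ for every $\nu$. We assume that an admissible grouping exists, and that the largest group size $k$ occurring in any of them is at least 2. For $L=1$ we have $k=K$. For the uniform prior and equally large populations, $K$ must be a multiple of $L$, and $k=K/L$. Throughout we write
$$
t=\beta-1,\qquad \sigma=\frac{2k}{2k-1}.
$$
The numbers $d,K,L$ are fixed. Positive constants $c,C$ may depend on the model, and on an upper bound for $\beta$. We write $H$ for differential entropy, and $O_P$, $o_P$ for orders in probability over the data.

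## 3. Statistical mechanics of the partitions

### 3.1. Elimination of the labels

Let $T_n=\sum_{i\le n}(1+|x_i|^2)$, and abbreviate $P_\mu=P(\cdot|\theta_\mu)$.

**Lemma 1.** *For $N\ge K$, the Gibbs density of $\boldsymbol\theta$ on $\Theta^K$ is*
$$
\frac{e^{\mathcal E(\boldsymbol\theta)}}{Z_N(\beta)}\prod_{\mu=1}^K\pi(\theta_\mu)\prod_{i=1}^N\sum_{\mu=1}^K w_\mu P_\mu(x_i)^\beta,\qquad
|\mathcal E|\le C\big(T_K+|t|\log T_N\big). \tag{2}
$$

*Proof.* On $\Theta$, both $|\log P(x|\theta)|$ and its gradient in $\theta$ are at most $C(1+|x|^2)$. Shrink $\Theta$ by a factor $1/T_N$ towards a maximiser of $\ell_\mu$. The resulting set has prior mass at least $cT_N^{-\dim\Theta}$, and on it $\ell_\mu\ge\max\ell_\mu-C$. Hence
$$
0\le\max\ell_\mu-\log Y_\mu(1)\le C\log T_N .
$$
The function $\log Y_\mu(\beta)$ is convex, vanishes at zero, and has slope at most $\max\ell_\mu$. It therefore lies between $\beta\log Y_\mu(1)$ and $\log Y_\mu(1)+t\max\ell_\mu$. This gives $|\log Y_\mu(\beta)-\beta\log Y_\mu(1)|\le C|t|\log T_N$.

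Up to this error, the joint weight of $(\mathbf C,\boldsymbol\theta)$ is $P(\mathbf C|K)\prod_\mu\pi(\theta_\mu)e^{\beta\ell_\mu(\theta_\mu)}$. Without the ban on empty clusters, the sum over labels would factorise into the product in (2). The terms with $\mu_i=i$ for all $i\le K$ respect the ban, and make up a fraction at least $e^{-CT_K}$ of that product. Finally, the conditioning event in $P(\mathbf C|K)$ has probability at least $\prod_\mu w_\mu$. ∎

### 3.2. Free energy for large $N$

The uniform law of large numbers on $\Theta^K$ and Laplace's method, applied to (2), give for every fixed $\beta>0$, almost surely,
$$
\lim_{N\to\infty}\frac1N\log Z_N(\beta)=g(\beta)=\max_{\boldsymbol\theta\in\Theta^K}G(\beta,\boldsymbol\theta),\qquad
G=\int dx\,q\,\log\sum_\mu w_\mu P_\mu^\beta . \tag{3}
$$
Since $|\log Z_N|\le CT_N$, the convergence also holds in mean square. Up to an additive normalisation, $-g(\beta)/\beta$ is the RS free energy of [4], evaluated at its best saddle point. This routine step confirms both self-averaging and the RS formula in our setting.

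The function $g$ is convex. We define the energy by $e(\beta)=-g'(\beta)$, using either one-sided derivative where they differ. The MF energy of [3, 4] is bounded below by
$$
e_{\rm MF}=\sum_\nu\gamma_\nu H(q_\nu),
$$
and attains this value when each cluster draws from a single population. Our object of study is
$$
\Delta(t)=g(1+t)+H(q)+t\,e_{\rm MF},\qquad \Delta'(t)=e_{\rm MF}-e(1+t). \tag{4}
$$

### 3.3. Expansion around $\beta=1$

Let $p=\sum_\mu w_\mu P_\mu$ and $\omega_\mu=w_\mu P_\mu/p$, and let $D=\int q\log(q/p)$. Then
$$
\log\sum_\mu w_\mu P_\mu^{1+t}=\log p+\log\sum_\mu\omega_\mu e^{t\log P_\mu}
=\log p+t\psi+O\big(t^2(1+|x|^2)^2\big), \tag{5}
$$
where $\psi=\sum_\mu\omega_\mu\log P_\mu$. Indeed, the second $t$-derivative is a variance of the numbers $\log P_\mu$.

We have exactly $\int p\psi=-\sum_\mu w_\mu H(P_\mu)$. The Cauchy–Schwarz inequality and the bound $\int(\sqrt q-\sqrt p)^2\le D$ give $|\int(q-p)\psi|\le C\sqrt D$. So, uniformly on $\Theta^K$,
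$$
G(1+t,\boldsymbol\theta)+H(q)+t\,e_{\rm MF}=-D+tJ+O\big(|t|\sqrt D+t^2\big), \tag{6}
$$
with $J=e_{\rm MF}-\sum_\mu w_\mu H(P_\mu)$.

Distinct Gaussian densities are linearly independent. Hence $D$ vanishes only at the finitely many points where $\theta_\mu=\theta_\nu^*$ for all $\mu\in S_\nu$, for an admissible grouping. At such a point $J=0$, and the convexity of $G$ in $\beta$ shows that $\Delta(t)\ge0$. By (6), every maximiser in (3) then has $D=O(|t|)$, so the maximisers approach these points as $t\to0$.

## 4. Critical behaviour of the replica symmetric theory

### 4.1. Moment equations with prescribed weights

Equation (6) rewards narrow clusters for $t>0$, provided that their mixture stays close to $q$. We first determine how close it can stay in one dimension. In this subsection $k\ge1$ and the probabilities $w_1,\dots,w_k>0$ are arbitrary.

Define the heat polynomials $v_j$ and, for $z=(a_\mu,b_\mu)_{\mu\le k}\in\mathbb R^{2k}$, the polynomials $h_j$ by
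$$
e^{ay+by^2/2}=\sum_{j\ge0}v_j(a,b)\frac{y^j}{j!},\qquad h_j(z)=\sum_{\mu=1}^kw_\mu v_j(a_\mu,b_\mu).
$$
When all $b_\mu>-1$, $h_j$ is the average of the Hermite polynomial $He_j$ under $\sum_\mu w_\mu\mathcal N(a_\mu,1+b_\mu)$. We use the dilations and the gauge
$$
\epsilon\circ z=(\epsilon a_\mu,\epsilon^2b_\mu)_\mu,\qquad |z|=\Big(\sum_\mu a_\mu^4+b_\mu^2\Big)^{1/4}.
$$
For $\epsilon>0$ we have $h_j(\epsilon\circ z)=\epsilon^jh_j(z)$ and $|\epsilon\circ z|=\epsilon|z|$. Let $h=(h_1,\dots,h_{2k})$, and
$$
\mathcal Z=\{z:\ h_1(z)=\dots=h_{2k-1}(z)=0\}.
$$

**Lemma 2.** *Let $n(z)$ be the number of distinct pairs among the $(a_\mu,b_\mu)$.*

1. *The gradients of $h_1,\dots,h_{2n(z)}$ are linearly independent at $z$.*
2. *If $z\ne0$, then $h_1(z),\dots,h_{2n(z)}(z)$ are not all zero.*
3. *The set $\mathcal Z\setminus\{0\}$ consists of finitely many dilation orbits, and $h$ is a local diffeomorphism at each of its points.*
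4. *If $k\ge2$, then $\mathcal Z$ contains a point with $(a_1,\dots,a_k)\neq0$.*

Part 2 is known [11]. Generic nonsingularity of the Jacobian is shown in [13], and local inverses of related moment maps are studied in [16]. Counting zeros along the heat flow goes back to Sturm [17], and was applied to Gaussian mixtures in [18].

*Proof.* Write $n=n(z)$. Suppose that $\sum_{j=1}^{2n}c_j\nabla h_j(z)=0$, and put $U=\sum_j c_jv_j$. Then $\partial_aU$ and $\partial_bU=\frac12\partial_a^2U$ vanish at $n$ distinct points. So $\partial_aU=\sum_j jc_jv_{j-1}$ has $n$ multiple zeros, and degree at most $2n-1$. By Appendix A it vanishes identically, which proves part 1.

For part 2, merge equal pairs and add their weights. By part 1 the resulting $2n\times2n$ Jacobian is invertible. By Euler's identity it maps the nonzero vector $(a_\mu,2b_\mu)_\mu$ to $(jh_j)_{j\le2n}$.

Part 2 and homogeneity give $\sum_{j\le2k}|h_j|^{1/j}\ge c|z|$, so $h$ is proper. At a nonzero point of $\mathcal Z$, part 2 forces $n=k$ and $h_{2k}\ne0$. Thus $h$ is a local diffeomorphism there. Each orbit in $\mathcal Z\setminus\{0\}$ meets the set $h^{-1}(0,\dots,0,\pm1)$, which is compact and discrete. This proves part 3.

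The set $\{n=k\}$ is connected, since its complement is a finite union of subspaces of codimension two. The Jacobian determinant of $h$ does not vanish on it, so it has constant sign there. The image of $\{n=k\}$ is open, while the image of its complement has measure zero. Some value therefore has preimages, all of which lie in $\{n=k\}$. The Brouwer degree of $h$ is thus nonzero, and $h$ is onto.

Choose $z$ with $h(z)=(0,\dots,0,-1)$. If all $a_\mu$ were zero, we would have $h_4=3\sum_\mu w_\mu b_\mu^2>0$. But $h_4=-1$ for $k=2$, and $h_4=0$ for $k>2$. This proves part 4. ∎

### 4.2. The critical exponent

We return to general $d$ and $L$. Fix an admissible grouping, with $k_\nu=|S_\nu|$. For $\mu\in S_\nu$ write
$$
m_\mu=m_\nu^*+(\Sigma_\nu^*)^{1/2}a_\mu,\qquad \Sigma_\mu=(\Sigma_\nu^*)^{1/2}(I+B_\mu)(\Sigma_\nu^*)^{1/2}.
$$
Let $z_\nu=(a_\mu,B_\mu)_{\mu\in S_\nu}$ and $z=(z_\nu)_\nu$. Dilations and gauge are defined as before, with Euclidean norms.

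For $y\in\mathbb R^d$, evaluate $h_j$ with weights $w_\mu/\gamma_\nu$ at the pairs $(a_\mu\cdot y,\ y\cdot B_\mu y)_{\mu\in S_\nu}$. The result is a form of degree $j$ in $y$, and we denote its symmetric tensor by $h_j^\nu$. Put
$$
\rho_\nu^2=\sum_{j=1}^{2k_\nu}\frac{\|h_j^\nu\|^2}{j!},\qquad \rho^2=\sum_\nu\rho_\nu^2,\qquad V=\sum_\mu w_\mu|a_\mu|^2 .
$$
The order parameter $V$ measures the spread of the cluster centres.

Part 2 of Lemma 2, applied for every $y$, shows that $\rho_\nu>0$ when $z_\nu\ne0$. By compactness and homogeneity,
$$
\rho_\nu\ge c|z_\nu|^{2k_\nu}\qquad\text{for }|z_\nu|\le1. \tag{7}
$$
In Appendix B we show that, as $z\to0$,
$$
c\rho^2\le D\le C\rho^2,\qquad\text{and}\qquad D=\big(\tfrac12+o(1)\big)\rho^2\ \text{ if }L=1. \tag{8}
$$
Finally, $J=-\frac12\sum_\mu w_\mu\log\det(I+B_\mu)$ and $\gamma_\nu h_2^\nu=\sum_{\mu\in S_\nu}w_\mu(a_\mu a_\mu^T+B_\mu)$. Since $\log\det(I+B)\le{\rm Tr}\,B$, these give
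$$
J=\tfrac12V+O(\rho+|z|^4),\qquad J\ge-C\rho . \tag{9}
$$

**Theorem 1.** *Under the assumptions of Section 2, for all sufficiently small $t>0$,*
$$
c\,t^{2k/(2k-1)}\le\Delta(t)\le C\,t^{2k/(2k-1)},\qquad 0\le\Delta(-t)\le Ct^2 .
$$
*Consequently $e(1)=e_{\rm MF}$, and*
$$
c\,t^{1/(2k-1)}\le e_{\rm MF}-e(1+t)\le C\,t^{1/(2k-1)},\qquad 0\le e(1-t)-e_{\rm MF}\le Ct .
$$

*Proof.* By Section 3.3, a maximiser lies near $z=0$ for some admissible grouping. At $\beta=1-t$, equations (6), (8) and (9) give
$$
\Delta(-t)\le-c\rho^2+Ct\rho+Ct^2\le C't^2 .
$$
At $\beta=1+t$ we absorb the term $Ct\rho$ in the same way, and obtain
$$
\Delta(t)\le-c\rho^2+Ct|z|^2+Ct^2 . \tag{10}
$$
By (7), the right-hand side is at most
$$
\sum_\nu\big(Ct|z_\nu|^2-c|z_\nu|^{4k_\nu}\big)+Ct^2\le C\sum_\nu t^{2k_\nu/(2k_\nu-1)}+Ct^2 .
$$
This is $O(t^\sigma)$, because $k_\nu\le k$.

For the lower bound choose a grouping with a group of size $k$. Let $(a^*_\mu,b^*_\mu)$ be the point given by part 4 of Lemma 2 for that group, and let $u$ be a unit vector. Set $a_\mu=\epsilon a_\mu^*u$ and $B_\mu=\epsilon^2b_\mu^*uu^T$ in this group, and set the other coordinates to zero. Then $\rho=O(\epsilon^{2k})$ and $J\ge c\epsilon^2$ for small $\epsilon$, so
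$$
\Delta(t)\ge ct\epsilon^2-C\epsilon^{4k}-Ct^2 .
$$
Take $\epsilon$ to be a small multiple of $t^{1/(4k-2)}$, and use $\sigma<2$.

The energy bounds follow from (4) and the convexity of $\Delta\ge0$, which gives $\Delta(s)\le s\Delta'(s)\le\Delta(2s)$ for small $s$ of either sign. ∎

The specific heat exponent $2-\sigma$ thus takes the values $2/3,\,4/5,\,6/7,\dots$ for $k=2,3,4,\dots$. These are the exponents of the Landau potential $-t\epsilon^2+\epsilon^{4k}$. Such multicritical points usually require the lower order couplings to be tuned. Here the clusters cancel those couplings themselves, whatever their prior weights. Since $e$ is nonincreasing, we also obtain the strict inequality $e(\infty)<e_{\rm MF}$.

### 4.3. Data from a single population

Let $L=1$, so that $k=K$. On the one-dimensional configurations $z\in\mathbb R^{2K}$ define
$$
\Phi_\tau(z)=\frac\tau2V(z)-\frac{h_{2K}(z)^2}{2\,(2K)!},\qquad A=\max_{z\in\mathcal Z}\Phi_1(z). \tag{11}
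$$
By Lemma 2 the maximum is attained and $A>0$. It depends only on the weights $w_\mu$. Optimising along dilation orbits shows that, for $\tau>0$,
$$
\max_{\mathcal Z}\Phi_\tau=A\tau^\sigma,\qquad V=2\sigma A\tau^{\sigma-1}\ \text{ at every maximiser}. \tag{12}
$$

**Theorem 2.** *Let $L=1$ and $K\ge2$, in any fixed dimension $d$. Then $g(\beta)=-\beta H(q)$ for $0<\beta\le1$. As $t\downarrow0$,*
$$
\Delta(t)=(A+o(1))\,t^\sigma,\qquad V=(2\sigma A+o(1))\,t^{1/(2K-1)}, \tag{13}
$$
*where $V$ is evaluated at any maximiser $z$ in (3). With $\epsilon=t^{1/(4K-2)}$, every limit point of $\epsilon^{-1}\circ z$ has the form $(\alpha_\mu u,\ b_\mu uu^T)_\mu$. Here $u$ is a unit vector and $(\alpha_\mu,b_\mu)_\mu$ attains the maximum in (11).*

*Proof.* For $\beta\le1$, Jensen's inequality gives $\sum_\mu w_\mu P_\mu^\beta\le p^\beta$. So $G\le-\beta H(q)$, with equality at $z=0$.

Now let $t>0$, and note that $t\epsilon^2=\epsilon^{4K}=t^\sigma$. From (7), (10) and $\Delta\ge0$, a maximiser $z=\epsilon\circ\zeta$ satisfies $\rho=O(\epsilon^{2K})$ and $|\zeta|=O(1)$. Every limit point of $\zeta$ therefore lies in the set $\mathcal Z_d$ on which the tensors $h_1,\dots,h_{2K-1}$ vanish. By (6), (8) and (9),
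$$
t^{-\sigma}\Delta(t)\le\frac12V(\zeta)-\frac{\|h_{2K}(\zeta)\|^2}{2\,(2K)!}+o(1).
$$
Trial points $\epsilon\circ\zeta$ with fixed $\zeta\in\mathcal Z_d$ give the reverse inequality. Thus $t^{-\sigma}\Delta(t)$ converges to the maximum of this expression over $\mathcal Z_d$, and the limit points attain it. The maximum is positive, so they have $(a_\mu)_\mu\ne0$.

It remains to describe the points of $\mathcal Z_d$ with $(a_\mu)_\mu\ne0$. For every $y$, the configuration $(a_\mu\cdot y,\,y\cdot B_\mu y)_\mu$ belongs to $\mathcal Z$. By part 3 of Lemma 2, the image of the linear map $y\mapsto(a_\mu\cdot y)_\mu$ lies in a finite union of lines. So this map has rank one, and $a_\mu=\alpha_\mu u$ for a unit vector $u$.

On the half-space $u\cdot y>0$, the configuration $(\alpha_\mu,\ y\cdot B_\mu y/(u\cdot y)^2)_\mu$ lies in $\mathcal Z$ and has fixed nonzero centres. It can take only finitely many values, so by continuity it is constant. Hence $B_\mu=b_\mu uu^T$. The maximisation reduces to (11), and (12) gives the value of $V$. ∎

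For $K=2$ and the uniform prior, the points of $\mathcal Z$ with $V>0$ are $a=(\alpha,-\alpha)$, $b=(-\alpha^2,-\alpha^2)$. They have $h_4=-2\alpha^4$, so $A=\frac38(3/2)^{1/3}$.

For $K=3$ and the uniform prior, normalise $V=1$ and put $\varphi_\mu=\vartheta+2\pi\mu/3$. The equations $h_1=h_2=h_3=0$ give
$$
a_\mu=\sqrt2\cos\varphi_\mu,\qquad b_\mu=-\tfrac13a_\mu^2-\tfrac23+y\sqrt2\sin\varphi_\mu
$$
for some real $\vartheta$ and $y$. Then $h_5=-\sqrt2\,(\frac56+\frac{15}2y^2)\cos3\vartheta$, so $h_5=0$ forces a symmetric configuration. After dilation and relabelling it is $a=(0,1,-1)$, $b=(-2s,s-1,s-1)$. The equation $h_4=0$ gives $s^2=2/9$, and $h_6=\frac{16}3(2-5s)$. The root $s=\sqrt2/3$ is optimal, and yields $A\approx0.516$.

## 5. Finite size scaling

### 5.1. Phase space volume

From now on $d=L=1$, and we choose units in which $q$ is standard normal. The RS theory retains only the optimal cluster parameters. Close to $\beta=1$ the volume of nearly optimal parameters matters as well. Define
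$$
W(\epsilon,\delta)=\epsilon^{3K}\prod_{j=1}^{2K}\min\big(1,\delta\epsilon^{-j}\big).
$$

**Lemma 3.** *For $0<\epsilon\le1$ and $\delta>0$,*
$$
{\rm vol}\{\epsilon/2<|z|\le\epsilon,\ \rho\le\delta\}\le C\,W(\epsilon,\delta).
$$
*If $\delta\ge\epsilon^{2K}$, then also ${\rm vol}\{|z|\le\epsilon,\ \rho\le C\delta\}\ge c\,W(\epsilon,\delta)$.*

*Proof.* The substitution $z=\epsilon\circ\zeta$ has Jacobian $\epsilon^{3K}$. The condition $\rho\le\delta$ implies $|h_j(\zeta)|\le C\delta\epsilon^{-j}$ for all $j\le2K$.

Take a point $\zeta_0$ of the compact shell $1/2\le|\zeta|\le1$, and let $s\le2K$ be the first index with $h_s(\zeta_0)\ne0$. Part 2 of Lemma 2 gives $2n(\zeta_0)\ge s$. By part 1, the functions $h_1,\dots,h_{s-1}$ belong to a coordinate system on a neighbourhood of $\zeta_0$, on which we may also assume $|h_s|\ge c$.

Our set misses this neighbourhood unless $\delta\epsilon^{-s}\ge c$. In that case the factors of $W$ with $j\ge s$ are bounded below, and the intersection has volume at most $C\prod_{j<s}\min(1,\delta\epsilon^{-j})$. A finite cover of the shell proves the upper bound.

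For the lower bound, use $h$ as a coordinate system near a fixed point of $\mathcal Z$ with $|\zeta|=3/4$. Keep $h_{2K}$ in a fixed small interval, and require $|h_j(\zeta)|\le c\min(1,\delta\epsilon^{-j})$ for $j<2K$. ∎

At the statistical resolution $\delta=N^{-1/2}$ we have $W(N^{-\xi},N^{-1/2})=N^{-\Lambda(\xi)}$, where
$$
\Lambda(\xi)=3K\xi+\sum_{j=1}^{2K}\max\big(0,\tfrac12-j\xi\big).
$$
This function is convex and piecewise linear. For $1\le s<2K$, its slope between $\xi=1/(2s+2)$ and $\xi=1/(2s)$ is $3K-s(s+1)/2$. Its smallest minimiser is therefore $\xi=1/(2s_K)$, and its minimum is $\lambda_K$, where
$$
s_K=\min\{s\in\mathbb N:\ s(s+1)>6K\},\qquad \lambda_K=\frac{3K}{2s_K}+\frac{s_K-1}4 . \tag{14}
$$
The RS solution, in contrast, matches $2K-1$ moments. At this resolution it lives on the scale $\xi=1/(4K)$, where
$$
\Lambda\big(1/(4K)\big)=(K+1)/2 .
$$
For $K=2$ the two scales coincide. For $K\ge3$ we have $s_K<2K$ and $\lambda_K<(K+1)/2$. The RS solution then occupies a polynomially small fraction of the available volume, and must gain an energy of order $\log N$ before it can dominate.

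### 5.2. The critical window

**Theorem 3.** *Let $d=L=1$ and $K\ge2$. Fix $\tau\ge0$, and let $\beta=1+t$ with*
$$
t=\tau\Big(\frac{\log N}{N}\Big)^{1-1/(2K)} .
$$
*Then, in probability as $N\to\infty$,*
$$
\frac1{\log N}\log\frac{Z_N(\beta)}{\prod_iq(x_i)^\beta}\ \longrightarrow\ \max\Big\{-\lambda_K,\ A\tau^\sigma-\frac{K+1}2\Big\}. \tag{15}
$$
*The two branches cross at*
$$
\tau_c=\Big(\frac{(K+1)/2-\lambda_K}{A}\Big)^{1-1/(2K)},
$$
*which is positive exactly when $K\ge3$. For every $\eta>0$, the Gibbs probability of the following event tends to one in probability:*
$$
V\le N^{-1/s_K+\eta}\quad\text{if }\tau<\tau_c,\qquad\qquad
\Big|\frac{V}{t^{1/(2K-1)}}-2\sigma A\Big|\le\eta\quad\text{if }\tau>\tau_c . \tag{16}
$$

*Proof.* Put $\epsilon_N=(\log N/N)^{1/(4K)}$, so that $N\epsilon_N^{4K}=\log N$ and $Nt\epsilon_N^2=\tau\log N$. In Lemma 1 we now have $\mathcal E=O_P(1)$, and the prior is bounded above and below. Up to factors $e^{O_P(1)}$, the ratio in (15) is therefore $\int dz\,e^{\mathcal L_N(z)}$, and the Gibbs density is proportional to $e^{\mathcal L_N}$, where
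$$
\mathcal L_N(z)=\sum_{i=1}^N\log\sum_\mu w_\mu\Big(\frac{P_\mu(x_i)}{q(x_i)}\Big)^{\beta}.
$$

Let $\mathcal R=\{\rho\le M\epsilon_N^{2K}\}$ for a sufficiently large constant $M$. On this set $|z|=O(\epsilon_N)$. Appendix C shows that
$$
\mathcal L_N\le-(K+1)\log N\quad\text{outside }\mathcal R, \tag{17}
$$
with probability tending to one, and that
$$
\mathcal L_N=-\tfrac12N\rho^2+\tfrac12NtV+o_P(\log N)\quad\text{uniformly on }\mathcal R. \tag{18}
$$

*Lower bounds.* Apply Lemma 3 with $\delta=N^{-1/2}$ and $\epsilon=N^{-1/(2s_K)}$. It gives a subset of $\mathcal R$ of volume at least $cN^{-\lambda_K}$ on which $N\rho^2=O(1)$. By (18), the integral is at least $N^{-\lambda_K+o_P(1)}$. In particular, the region in (17) is negligible.

For $\tau>0$, let $\zeta^*$ maximise $\Phi_\tau$ on $\mathcal Z$, and use $h$ as a coordinate system near $\zeta^*$. Consider the points $z=\epsilon_N\circ\zeta$ with $\zeta$ near $\zeta^*$ and
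$$
|h_j(\zeta)-h_j(\zeta^*)|\le N^{-1/2}\epsilon_N^{-j},\qquad j=1,\dots,2K .
$$
All these widths tend to zero. The points fill a volume at least
$$
c\,\epsilon_N^{3K}\prod_{j=1}^{2K}N^{-1/2}\epsilon_N^{-j}=N^{-(K+1)/2+o(1)} .
$$
By (12) and (18), they have $\mathcal L_N=(A\tau^\sigma+o_P(1))\log N$. This gives the second branch of (15) as a lower bound.

*Upper bounds.* Fix a small $\kappa>0$, and split $\mathcal R$ into an inner part $|z|\le\kappa\epsilon_N$ and an outer part.

On the inner part, $\mathcal L_N\le(\tau\kappa^2/2+o_P(1))\log N$. The points with $|z|\le1/N$ have volume $O(N^{-3K})$, and the others are covered by $O(\log N)$ dyadic shells. Lemma 3, with $\delta=M\epsilon_N^{2K}=N^{-1/2+o(1)}$, bounds the total volume by $N^{-\lambda_K+o(1)}$. The inner part thus contributes at most $N^{-\lambda_K+\tau\kappa^2/2+o_P(1)}$.

The outer part is covered by a bounded number of shells of radius comparable to $\epsilon_N$. Its volume is at most $N^{-(K+1)/2+o(1)}$. Writing $z=\epsilon_N\circ\zeta$ there, $\zeta$ is bounded and $h_j(\zeta)\to0$ uniformly for $j<2K$. So its distance from $\mathcal Z$ tends to zero uniformly, and
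$$
\mathcal L_N/\log N\le\Phi_\tau(\zeta)+o_P(1)\le A\tau^\sigma+o_P(1). \tag{19}
$$
Letting $\kappa\to0$ proves (15).

*The order parameter.* If $\tau<\tau_c$, the outer part is negligible. The function $\Lambda$ is strictly decreasing to the left of $1/(2s_K)$. Hence the points of the inner part with $|z|^2>N^{-1/s_K+\eta}$ have volume at most $N^{-\lambda_K-c}$, for some $c=c(\eta)>0$. They are negligible if we choose $\tau\kappa^2/2<c$. Since $V\le|z|^2$, the first statement in (16) follows.

If $\tau>\tau_c$, the inner part is negligible for small $\kappa$. By (19), so are the points of the outer part at which $\Phi_\tau(\zeta)$ is below $A\tau^\sigma$ by any fixed amount. Thus $\zeta$ concentrates near the maximisers of $\Phi_\tau$ on $\mathcal Z$. The second statement follows from (12) and the identity $\tau^{\sigma-1}\epsilon_N^2=t^{1/(2K-1)}$. ∎

For $K\ge3$, the limit (15) has a kink at $\tau_c$, as in a first order transition. Above $\tau_c$ the order parameter agrees with the RS prediction (13), which is $N^{-1/(2K)+o(1)}$ in this window. For $0<\tau<\tau_c$ that prediction is too large by a factor at least $N^{1/s_K-1/(2K)-o(1)}$. For example, with three clusters and the uniform prior, $s_3=4$, $\lambda_3=15/8$ and $\tau_c\approx0.307$. At this threshold $V$ jumps from at most $N^{-1/4+o(1)}$ to the order $(\log N/N)^{1/6}$.

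The case $\tau=0$ concerns the posterior itself. There the RS free energy is the same for every $K$, so it cannot select the number of clusters. Equation (15) supplies the missing term: the evidence for $K$ clusters is $N^{-\lambda_K+o_P(1)}\prod_iq(x_i)$. The coefficient $\lambda_K$ grows like $\sqrt{3K/2}$, whereas counting the $2K$ parameters would give $K$. Its form as a minimum over an integer resembles the result of [15] for free weights and known variance.

## 6. Discussion

For Gaussian data that the model can reproduce with surplus clusters, the Bayesian posterior lies exactly at a critical point of the theory of [4]. The RS energy meets the optimal MF value there, and then falls below it with exponent $1/(2k-1)$. The exponent depends only on how many clusters can share a population. For a single population the amplitude is also independent of the dimension, and the MF energy is exact for all $\beta\le1$.

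The limit $N\to\infty$ hides a further transition. For one Gaussian on the line and $K\ge3$, most of the posterior volume consists of mixtures that match about $\sqrt{6K}$ moments of the data. The RS solution matches $2K-1$ moments, and occupies much less volume. It takes over abruptly at $\beta-1=\tau_c(\log N/N)^{1-1/(2K)}$, so within the critical window this is the precise limit of the RS description of the order parameter. The competing free energies differ only at order $\log N$, and we make no claim about how sharp the jump is at moderate $N$.

Our proofs need a compactly supported parameter prior and fixed $K$ and $d$. They do not decide which phase dominates at $\tau=\tau_c$, and do not cover sequences with $\tau\to\infty$ and $\beta\to1$. It would be interesting to extend Theorem 3 to several populations, whose groups of clusters might jump at different thresholds. An extension to $d\ge2$ would need a replacement for Lemma 3, since the gradients of the tensor moment equations are no longer independent in general.

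## Appendix A. Multiple zeros of heat polynomials

Let $u=\sum_{j\le r}c_jv_j$ with real coefficients and $c_r\ne0$. We show that $u=\partial_au=0$ holds at no more than $r/2$ points $(a,b)\in\mathbb R^2$. The argument is Sturm's [17].

We have $u(\cdot,b)=\exp(\frac12b\,\partial_a^2)\,u(\cdot,0)$, which is a polynomial of degree $r$ in $a$ with leading coefficient $c_r$. Suppose that $u(\cdot,b_0)$ has a real zero $a_0$ of multiplicity $l$. Then $u=\sum_{j\ge l}c_j'v_j(a-a_0,b-b_0)$ with $c'_l\ne0$. Therefore, locally uniformly in $y\in\mathbb C$,
$$
|s|^{-l/2}\,u\big(a_0+|s|^{1/2}y,\ b_0+s\big)\to c_l'\,v_l(y,\pm1)\qquad\text{as }s\to0^\pm .
$$
The polynomial $v_l(y,-1)=He_l(y)$ has $l$ simple real zeros. The polynomial $v_l(y,1)=i^{-l}He_l(iy)$ has $l$ simple zeros on the imaginary axis, of which one is real for odd $l$ and none for even $l$.

By Hurwitz's theorem and conjugation symmetry, the $l$ zeros near $a_0$ are simple and real just before $b_0$. Just after $b_0$ they are simple, and only $l \bmod 2$ of them are real. Zeros that are not real at $b_0$ remain so nearby.

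The values of $b$ with a multiple real zero therefore form a locally finite set. Between them the number of real zeros is constant, and each multiple zero lowers it by at least two. This number lies between $0$ and $r$, which proves the claim.

## Appendix B. Expansion of the Kullback–Leibler divergence

Let $\hat x=(\Sigma_\nu^*)^{-1/2}(x-m_\nu^*)$ and $E_\nu(x)=e^{|\hat x|^2/16}$. For $\mu\in S_\nu$, the logarithm of $P_\mu/q_\nu$ is a quadratic polynomial in $\hat x$, whose coefficients are smooth in $(a_\mu,B_\mu)$ and vanish at the origin. In a small ball we thus have $P_\mu/q_\nu\ge c/E_\nu$. Moreover, this ratio and each of its parameter derivatives of fixed order are bounded by $CE_\nu$.

Write $z_\nu=\epsilon\circ\zeta$ with $|\zeta|=1$, and expand in $\epsilon$ to order $2k_\nu$. Taking Fourier transforms identifies the coefficients as Hermite tensors:
$$
\sum_{\mu\in S_\nu}\frac{w_\mu P_\mu}{\gamma_\nu q_\nu}=1+U_\nu+R_\nu,\qquad
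U_\nu=\sum_{j=1}^{2k_\nu}\frac{\langle h_j^\nu,He_j(\hat x)\rangle}{j!}. \tag{B.1}
$$
Orthogonality, Taylor's theorem and (7) give
$$
\int q_\nu U_\nu^2=\rho_\nu^2,\qquad |U_\nu|\le C\rho_\nu E_\nu,\qquad
|R_\nu|\le C|z_\nu|^{2k_\nu+1}E_\nu\le C|z_\nu|\rho_\nu E_\nu . \tag{B.2}
$$

With $u=p/q-1$ we have $D=\int q\,[u-\log(1+u)]$. Since $\log(1+u)\ge u/(1+u)$, the integrand obeys
$$
0\le q\,[u-\log(1+u)]\le\frac{(p-q)^2}{p}\le C\rho^2\sum_\nu q_\nu E_\nu^3 ,
$$
and the last sum is integrable.

Take any sequence of nonzero $z\to0$. Along a subsequence, the polynomials $U_\nu/\rho$ converge to limits $U_\nu^0$ with $\sum_\nu\int q_\nu(U_\nu^0)^2=1$. Dominated convergence gives
$$
\frac D{\rho^2}\to\frac12\int\frac{\big(\sum_\nu\gamma_\nu q_\nu U_\nu^0\big)^2}{q}.
$$
For $L=1$ the limit is $1/2$. In general it is finite, and it is positive because nonzero polynomial multiples of distinct Gaussians are linearly independent. To see the latter, restrict to a generic line through the origin, where one of the exponentials dominates at $+\infty$. This proves (8).

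## Appendix C. Fluctuations of the data in the critical window

Here we prove (17) and (18). Since $K\ge2$, we have $t\sqrt N\to0$. We drop the index $\nu$ in (B.1), and write $u_i=p(x_i)/q(x_i)-1$ and $\chi_z=\sum_\mu\omega_\mu\log(P_\mu/q)$. As in (5), uniformly on $\Theta^K$,
$$
\mathcal L_N=\sum_i\log(1+u_i)+t\sum_i\chi_z(x_i)+O_P(Nt^2). \tag{C.1}
$$
The uniform law of large numbers gives $\mathcal L_N/N\to-D$ uniformly. So, with probability tending to one, $\mathcal L_N\le-cN$ outside any fixed neighbourhood of $z=0$. We may therefore work in a small ball.

We use the following fact twice. Let $f_y(x)$ be smooth in a parameter $y$ on a closed Euclidean ball, with each $y$-derivative bounded by a function in $L^2(q)$. Then every $C^n$ norm of $y\mapsto\sum_i[f_y(x_i)-\int qf_y]$ is $O_P(\sqrt N)$. Indeed, each derivative has mean square $O(N)$, and the claim follows from the Sobolev embedding theorem.

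First, the derivatives of $\chi_z$ are bounded by polynomials in $x$. Hence $t\sum_i\chi_z(x_i)=Nt\int q\chi_z+o_P(1)$. The Cauchy–Schwarz argument of Section 3.3, together with (8), gives
$$
\int q\chi_z=\int p\chi_z+O(\rho)=\frac12\sum_\mu w_\mu\big[a_\mu^2+b_\mu-\log(1+b_\mu)\big]+O(\rho)=\frac V2+O(\rho+|z|^4).
$$

Second, apply the fact to
$$
S(a,b)=\sum_i\Big[\frac{\mathcal N(x_i|a,1+b)}{q(x_i)}-1\Big],
$$
using the envelope from Appendix B. We have $\sum_iu_i=\sum_\mu w_\mu S(a_\mu,b_\mu)$. Expanding along dilations as in (B.1), and using (7),
$$
\sum_iu_i=\sum_{j=1}^{2K}\frac{h_j}{j!}\sum_iHe_j(x_i)+O_P(\sqrt N)\,|z|^{2K+1}=O_P(\sqrt N)\,\rho .
$$
Substituting both estimates into (C.1), we obtain uniformly in the ball
$$
\mathcal L_N=\tfrac12NtV-\sum_i\big[u_i-\log(1+u_i)\big]+O_P(\sqrt N)\,\rho+O(Nt|z|^4)+o_P(1). \tag{C.2}
$$

To prove (17), note that each term of the sum in (C.2) is nonnegative. If the ball is small enough, the terms with $|x_i|\le1$ have $|u_i|\le1/2$ and are at least $u_i^2/3$. The polynomials $U$ range over a finite-dimensional space. So the law of large numbers gives $\sum_{|x_i|\le1}U(x_i)^2\ge cN\rho^2$ for all $z$ simultaneously, with probability tending to one. By (B.2) the remainder $R$ can be absorbed after shrinking the ball. The sum in (C.2) is thus at least $cN\rho^2$.

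Outside $\mathcal R$ we have $N\rho^2\ge M^2\log N$. By (7) we also have there
$$
Nt|z|^2\le CNt\rho^{1/K}\le C\tau M^{1/K-2}N\rho^2 .
$$
For large $M$, equation (C.2) then gives $\mathcal L_N\le-\frac c2N\rho^2\le-(K+1)\log N$ with probability tending to one. This proves (17).

On $\mathcal R$ we have $\rho=O(\sqrt{\log N/N})$ and $|z|=O(\epsilon_N)$. With probability tending to one, $\max_ix_i^2\le4\log N$, so that $\max_iE(x_i)\le N^{1/4}$. By (B.2), $\max_i|u_i|$ then tends to zero uniformly on $\mathcal R$. The law of large numbers, applied to $E^2$ and to the finitely many products $He_jHe_l$, yields
$$
\sum_i\big[u_i-\log(1+u_i)\big]=\big(\tfrac12+o_P(1)\big)\sum_iu_i^2=\big(\tfrac12+o_P(1)\big)N\rho^2 .
$$
Here $N\rho^2=O(\log N)$. The remaining errors in (C.2) are $O_P(\sqrt{\log N})$ and $O(\epsilon_N^2\log N)$, which proves (18).
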